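\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}

\title[Cyclic Douglas--Rachford with One Nonconvex Set]{Global Behaviour of the Two-Set Cyclic Douglas--Rachford Method with One Nonconvex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
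We study the cyclic Douglas--Rachford method for a closed convex set $A$ and a closed set $B$ in Euclidean space. The sets need not meet and the starting point is arbitrary. If $B$ is a finite union of closed convex sets, then either the iterates tend to infinity or their shadows on $A$ converge. If $A$ is affine and $B$ is any closed set, then these shadows have square-summable steps and cluster only at stationary points. For almost every affine $A$, either the same dichotomy holds or the distances to both sets tend to zero, and the last alternative is not needed when $B$ is semialgebraic. A plane and a compact semialgebraic surface in $\R^5$ show that ``almost every'' cannot be omitted.
\end{abstract}

\maketitle

\section{Preliminaries and Notation}

In this paper $\H=\R^m$, with the Euclidean inner product and norm. The set $A\subseteq\H$ is nonempty, closed and convex, while $B\subseteq\H$ is only nonempty and closed. Our subject is the \emph{feasibility problem}
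\begin{equation}\label{eq:fp}
 \text{Find }x\in A\cap B,
\end{equation}
which may have no solution. A problem with finitely many closed sets takes this form if we let $B$ be their product and $A$ the diagonal subspace \cite{P84}.

For convex $B$, Borwein and Tam \cite{BT15} proved that the cyclic Douglas--Rachford method obeys a dichotomy: it either diverges to infinity or finds a best approximation pair. Much of the interest in Douglas--Rachford methods, however, comes from nonconvex problems, where the classical method can cycle even for a line and three points \cite{BN14}. We show that the cyclic method has a global theory in this setting. The following notion takes the place of a best approximation pair.

\begin{definition}\label{def:stat}
A pair $(a,b)\in A\times B$ is \emph{stationary} if $a$ is a nearest point of $A$, and $b$ is a nearest point of $B$, to the midpoint $(a+b)/2$.
\end{definition}

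Thus the open ball with diameter $[a,b]$ meets neither set, and $b-a$ is a common normal. Every best approximation pair is stationary, and the converse holds if $B$ is convex.

Call the projections of the iterates onto $A$ their \emph{shadows}. The first three results below hold for every starting point and every choice of nearest points.
\begin{enumerate}[(1)]
\item If $A$ is affine, then the shadows have square-summable steps and each of their cluster points belongs to a stationary pair (Theorem~\ref{th:stat}).
\item If $B$ is a finite union of closed convex sets, then either the iterates tend to infinity or the shadows converge (Theorem~\ref{th:dich}).
\item For any $B$ and almost every affine $A$, the iterates tend to infinity, or the shadows converge, or the distances to both sets tend to zero. If $B$ is semialgebraic, one of the first two occurs (Theorem~\ref{th:generic}).
\item There are a plane and a compact semialgebraic surface for which a shadow sequence clusters at every point of a circle (Theorem~\ref{th:counter}).
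\end{enumerate}

\subsection{General Theory}
For a nonempty closed set $C$, let $d_C$ be its distance function, $P_C$ its possibly multivalued nearest point projection, and $R_C:=2P_C-I$ its reflection. If $C$ is convex, $\rec C:=\{u:C+u\subseteq C\}$ is its \emph{recession cone}.

\begin{fact}[Projections]\label{fact:proj}
Let $C\subseteq\H$ be nonempty and closed.
\begin{enumerate}[(a)]
\item $P_C$ is monotone and has closed graph. For each $c\in C$, the set $\{z:c\in P_Cz\}$ is convex.
\item If $C$ is convex, then $P_C$ and $R_C$ are single-valued and nonexpansive. A point $c\in C$ equals $P_Cz$ if and only if $\langle z-c,c'-c\rangle\le0$ for all $c'\in C$.
\item If $C$ is convex, then $\rec C$ is a closed convex cone. It contains every limit of $z_n/\|z_n\|$ with $\|z_n\|\to\infty$ and $d_C(z_n)/\|z_n\|\to0$. Moreover, $\langle u,R_Cz\rangle\ge\langle u,z\rangle$ for all $u\in\rec C$ and $z\in\H$.
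\end{enumerate}
\end{fact}
\begin{proof}
For $c\in C$, the inclusion $c\in P_Cz$ says that $2\langle z,c'-c\rangle\le\|c'\|^2-\|c\|^2$ for all $c'\in C$, and this gives (a). For (b), see \cite[Ch.~3--4]{BC11}. For the first two claims in (c), see \cite[Sec.~8]{R70}. For the last, take $c'=P_Cz+u$ in (b).
\end{proof}

A subset of a manifold is \emph{countably $k$-rectifiable} if it is covered by countably many Lipschitz images of subsets of $\R^k$. On a manifold, ``almost every'' refers to Lebesgue measure in charts. Finite sets count as countable.

\begin{fact}[Countable fibres]\label{fact:area}
Let $X,Y,Z$ be smooth manifolds, let $\pi:X\to Y$ be a submersion, and let $\psi:X\to Z$ be smooth. Suppose $\N\subseteq Y$ is countably $k$-rectifiable and $\dim X-\dim Z=\dim Y-k$. Then $\pi^{-1}(\N)\cap\psi^{-1}(z)$ is countable for almost every $z\in Z$.
\end{fact}
\begin{proof}
Locally $\pi$ is a coordinate projection, so $\pi^{-1}(\N)$ is countably $(\dim Z)$-rectifiable. By the area formula \cite[Th.~3.2.3]{F69}, almost every fibre of a Lipschitz map between Euclidean spaces of equal dimension is countable.
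\end{proof}

\subsection{The Classical Douglas--Rachford Method}
The classical method iterates the operator
$$T_{A,B}:=\frac{I+R_BR_A}{2}.$$
Without convexity, its global behaviour is understood for special configurations. These include a sphere and a line \cite{B15}, a half-space and a second, possibly finite, set \cite{ABT16}, and a line and a union of two lines \cite{GR19}. For finite unions of convex sets, Bauschke and Noll \cite{BN14} proved local convergence. They also proved convergence of bounded sequences whose steps are assumed to tend to zero, and their four-point cycle shows that this assumption can fail.

Li and Pong \cite{LP16} obtained global results for a damped method, in which the projection onto $A$ is replaced by a proximal step of restricted length. For semialgebraic sets they deduced convergence of bounded sequences from the Kurdyka--{\L}ojasiewicz inequality, in the manner of \cite{ABS13}.

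\subsection{The Cyclic Douglas--Rachford Method}
For two sets, the cyclic method of \cite{BT14} applies $T_{A,B}$ and $T_{B,A}$ in turn, without damping. Given $x_0\in\H$, it computes
\begin{equation}\label{eq:iter}
\begin{aligned}
 a_n&:=P_Ax_n, & b_n'&\in P_B(2a_n-x_n), & y_n&:=x_n+b_n'-a_n,\\
 b_n&\in P_By_n, & a_n'&:=P_A(2b_n-y_n), & x_{n+1}&:=y_n+a_n'-b_n.
\end{aligned}
\end{equation}
From now on these symbols denote any sequences satisfying \eqref{eq:iter}. The shadows are the points $a_n$. If $x_0\in A$, the scheme reduces to alternating projections.

In Euclidean space, the convex result reads as follows.

\begin{theorem}[Borwein--Tam dichotomy]\label{th:BT}
Suppose $B$ is convex. If no best approximation pair exists, then $\|x_n\|\to+\infty$. Otherwise $(x_n)$ and $(y_n)$ converge, and $(a_n,b_n)$ converges to a best approximation pair.
\end{theorem}
\begin{proof}
See \cite[Th.~3.2]{BT15}.
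\end{proof}

The general convergence results known to us for the nonconvex cyclic method are local. See Dao and Tam \cite{DT19} for unions of convex sets, and Dinh, Jansen and Luke \cite{DJL25} for inconsistent problems under regularity assumptions.

\begin{remark}[A critical step length]\label{rem:cimmino}
Let $A$ be affine. Bauschke and Moursi \cite{BM16} observed that $T_{A,B}T_{B,A}=(T_{A,B}R_A)^2$. Now $T_{A,B}R_A=P_A+P_B-I$ is a unit gradient step for $\frac12(d_A^2+d_B^2)$, wherever that function is differentiable. The upper bound on its curvature is $2$, so this is exactly the step length at which the usual descent estimate stops giving a strict decrease. \qede
\end{remark}

\section{A Stationarity Theorem}

The analysis rests on the two quantities
$$\rho_n:=d_A(x_n),\qquad \sigma_n:=d_B(R_Ax_n).$$
To follow them, we set
\begin{align*}
 r_n&:=x_n-a_n, & s_n&:=y_n-b_n, & e_n&:=a_{n+1}-a_n',\\
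 v_n&:=y_n-a_n, & w_n&:=b_n-s_n-a_n', & h_n&:=e_n+a_{n+1}-a_n.
\end{align*}
Substitution in \eqref{eq:iter} gives
\begin{gather}
 R_Ax_n=a_n-r_n=b_n'-v_n,\qquad y_n=b_n'+r_n,\qquad x_{n+1}=a_n'+s_n,\label{eq:id1}\\
 s_n=r_{n+1}+e_n,\qquad v_n=(w_n+2r_{n+1})+h_n.\label{eq:id2}
\end{gather}
In particular, $\rho_n=\|r_n\|$ and $\sigma_n=\|v_n\|$. Since $a_n'=P_A(b_n-s_n)$, Fact~\ref{fact:proj}(b) gives
\begin{equation}\label{eq:normals}
 \langle r_{n+1},a_{n+1}-a\rangle\ge0\quad\text{and}\quad\langle w_n,a_n'-a\rangle\ge0\quad\text{for all }a\in A.
\end{equation}

We prove four lemmas. The first shows that the monotonicity found in \cite[Lem.~2.5]{BT15} does not need $B$ to be convex.

\begin{lemma}\label{lem:rho}
For all $n$,
$$\rho_{n+1}^2+\|e_n\|^2\le\|s_n\|^2\le\rho_n^2.$$
Hence $\rho_n$ and $\|s_n\|$ decrease to a common limit $\rho$, and $\sum_n\|e_n\|^2\le\rho_0^2$.
\end{lemma}
\begin{proof}
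We have $\langle r_{n+1},e_n\rangle\ge0$ by \eqref{eq:normals}, so the first inequality follows from \eqref{eq:id2}. For the second, $\|s_n\|=d_B(y_n)\le\|y_n-b_n'\|=\rho_n$.
\end{proof}

\begin{lemma}\label{lem:sigma}
Let $\tau_n:=\|R_Ax_{n+1}-b_n\|$ and $\varepsilon_n:=-4\langle w_n,e_n\rangle$. For all $n$,
\begin{equation}\label{eq:sigma}
 \sigma_{n+1}^2+\|h_n\|^2\le\tau_n^2+\|h_n\|^2\le\sigma_n^2+\varepsilon_n.
\end{equation}
Moreover, $\|w_n\|\le\sigma_n+2\rho_0$ and $0\le\varepsilon_n\le4(\sigma_n+2\rho_0)\|e_n\|$.
\end{lemma}
\begin{proof}
Since $b_n\in B$, we have $\sigma_{n+1}\le\tau_n$. Next,
$$b_n-R_Ax_{n+1}=(w_n+s_n+a_n')-(a_{n+1}-r_{n+1})=w_n+2r_{n+1}.$$
Squaring the second identity in \eqref{eq:id2} therefore gives
$$\sigma_n^2=\tau_n^2+\|h_n\|^2+2\langle w_n,h_n\rangle+4\langle r_{n+1},h_n\rangle.$$
We can write $h_n$ in two ways:
$$h_n=(a_{n+1}-a_n')+(a_{n+1}-a_n)=2e_n+(a_n'-a_n).$$
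By \eqref{eq:normals}, the first gives $\langle r_{n+1},h_n\rangle\ge0$ and the second gives $\langle w_n,h_n\rangle\ge2\langle w_n,e_n\rangle$. This proves \eqref{eq:sigma}. Finally, $\varepsilon_n\ge0$ by \eqref{eq:normals}, and
$$\|w_n\|=d_A(b_n-s_n)\le\|b_n-s_n-a_n\|=\|v_n-2s_n\|\le\sigma_n+2\rho_0.$$
The upper bound on $\varepsilon_n$ follows by Cauchy--Schwarz.
\end{proof}

Call $A$ \emph{rounded} if $A=\{z:d_C(z)\le\delta\}$ for some closed convex set $C$ and some $\delta>0$. Balls and half-spaces are examples.

\begin{lemma}\label{lem:eps}
If $A$ is affine, then $\varepsilon_n=0$ for all $n$. If $A$ is rounded, then $\sum_n\varepsilon_n<\infty$.
\end{lemma}
\begin{proof}
If $A$ is affine, then $w_n$ is orthogonal to $A-A$, which contains $e_n$.

Let $A$ be rounded. If some $\rho_n$ vanishes, then $e_n$ is eventually zero and we are done. Otherwise each $a_{n+1}$ is a boundary point of $A$, so $d_C(a_{n+1})=\delta$. Suppose $w_n\ne0$ and put $u:=w_n/\|w_n\|$. As $a_n'$ maximizes $\langle u,\cdot\rangle$ over $A$, we have $a_n'-\delta u\in C$. Hence $\|e_n+\delta u\|\ge\delta$, that is, $-\langle u,e_n\rangle\le\|e_n\|^2/(2\delta)$. It follows that
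$$\varepsilon_n\le\frac{2}{\delta}(\sigma_n+2\rho_0)\|e_n\|^2\le c\,(1+\sigma_n^2)\|e_n\|^2$$
for a constant $c$. By \eqref{eq:sigma}, $1+\sigma_{n+1}^2\le(1+c\|e_n\|^2)(1+\sigma_n^2)$. Lemma~\ref{lem:rho} now shows that $(\sigma_n)$ is bounded, and then that $(\varepsilon_n)$ is summable.
\end{proof}

For a general convex set $A$, the sequence $(\sigma_n)$ need not be monotone. We work instead with
$$\sigma:=\liminf_{n\to\infty}\sigma_n.$$

\begin{lemma}\label{lem:limit}
Suppose that $x_n\to x$, $b_n'\to b'$, $b_n\to b$ and $\sigma_n\to\sigma$ along a subsequence. Put $a:=P_Ax$ and $y:=x+b'-a$. Then the following hold.
\begin{enumerate}[(a)]
\item Along that subsequence, $a_{n+1}\to a$, $\sigma_{n+1}\to\sigma$ and $x_{n+1}\to x+b'-b$.
\item Both $b$ and $b'$ belong to $P_By$, and $b'\in P_B\big(\frac{a+b'}{2}\big)$.
\item The pair $(a,b)$ is stationary.
\end{enumerate}
\end{lemma}
\begin{proof}
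All limits are taken along the subsequence. Put $r:=x-a$ and $s:=y-b$.

(a) The number $\sigma=d_B(R_Ax)$ is finite and $e_n\to0$, so $\varepsilon_n\to0$. Since $\liminf\sigma_{n+1}\ge\sigma$, inequality \eqref{eq:sigma} forces $h_n\to0$, $\sigma_{n+1}\to\sigma$ and $\tau_n\to\sigma$. Thus $a_{n+1}\to a$ and $a_n'\to a$. By \eqref{eq:id1}, $x_{n+1}\to a+s=x+b'-b$.

(b) The graph of $P_B$ is closed, so $b\in P_By$ and $b'\in P_B(a-r)$. By Lemma~\ref{lem:rho}, $\|y-b'\|=\|r\|=\rho=\|s\|=d_B(y)$, so $b'$ is also a nearest point to $y=b'+r$. By Fact~\ref{fact:proj}(a), it is a nearest point to the midpoint of $a-r$ and $b'+r$.

(c) We have $R_Ax_{n+1}\to a-s$. As $\tau_n$ and $\sigma_{n+1}$ have the same limit, $b\in P_B(a-s)$. Also $b\in P_B(b+s)$. Passing to the limit in the definitions of $a_n'$ and $a_{n+1}$ gives $a=P_A(b-s)$ and $a=P_A(a+s)$. In both cases the two points have midpoint $(a+b)/2$, and Fact~\ref{fact:proj}(a) applies.
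\end{proof}

\begin{theorem}[Stationarity]\label{th:stat}
Let $A$ be closed and convex, and let $B$ be closed.
\begin{enumerate}[(a)]
\item If $(x_n)$ is bounded, then some cluster point of $(a_n,b_n)$ is a stationary pair. If $(x_n)$ is periodic, then $(a_n)$ is constant.
\item If $A$ is affine or rounded, then $(b_n-a_n)$ is bounded, $\sum_n\|a_{n+1}-a_n\|^2$ is finite, and every cluster point of $(a_n,b_n)$ is a stationary pair.
\item If $A$ is affine, then $(\rho_n)$ and $(\sigma_n)$ are both nonincreasing, and
$$\sum_{n=0}^\infty\|a_{n+1}-a_n\|^2\le\big(d_A(x_0)+d_B(R_Ax_0)\big)^2.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $(x_n)$ is bounded, so are all the sequences in \eqref{eq:iter}, and Lemma~\ref{lem:limit} applies to some subsequence. If $(x_n)$ is periodic, then $(\rho_n)$ is constant, so $e_n=0$ and $\varepsilon_n=0$. By \eqref{eq:sigma}, $(\sigma_n)$ is then constant and $a_{n+1}-a_n=h_n=0$.

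(b) By \eqref{eq:sigma} and Lemma~\ref{lem:eps}, $(\sigma_n)$ converges and $\sum_n\|h_n\|^2\le\sigma_0^2+\sum_n\varepsilon_n$. The first two claims follow, because $b_n-a_n=v_n-s_n$ and $a_{n+1}-a_n=h_n-e_n$. If $(a_n,b_n)$ converges along a subsequence, then $x_n=a_n+r_n$ and $b_n'=b_n+s_n-r_n$ are bounded along it. Lemma~\ref{lem:limit} applies to a further subsequence.

(c) Here $\varepsilon_n=0$, so $(\sigma_n)$ is nonincreasing and $\sum_n\|h_n\|^2\le\sigma_0^2$. Combine this with Lemma~\ref{lem:rho} and the triangle inequality in $\ell^2$.
\end{proof}

\begin{remark}[Every stationary pair occurs]\label{rem:exact}
Let $A$ be affine, let $(a,b)$ be stationary, and take $x_0:=(3a-b)/2$. Then $R_Ax_0=(a+b)/2$. We may choose $b_0'=b_0=b$, which gives $y_0=(a+b)/2$ and $x_1=x_0$. So no stronger property of the pair can be claimed in Theorem~\ref{th:stat}. \qede
\end{remark}

\section{A Dichotomy Theorem}

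In this section $B=B_1\cup\dots\cup B_k$, where each $B_j$ is nonempty, closed and convex. Choose indices with $b_n'\in B_{i_n}$ and $b_n\in B_{j_n}$. Then
$$y_n=T_{A,B_{i_n}}x_n,\qquad x_{n+1}=T_{B_{j_n},A}\,y_n,$$
and the operators here are nonexpansive. We also write
$$K_j:=\rec A\cap\rec B_j,\qquad \mu_n:=\max\{\|x_0\|,\dots,\|x_n\|\}.$$
The first three lemmas deal with unbounded sequences, and the fourth is used for bounded ones.

\begin{lemma}\label{lem:growth}
We have $\sigma_n=O\big((1+\mu_n)^{2/3}\big)$.
\end{lemma}
\begin{proof}
Implied constants do not depend on $n$. Since $\|e_n\|\le\rho_0$, Lemma~\ref{lem:sigma} gives $\sigma_{n+1}\le\sigma_n+3\rho_0$. It is therefore enough to prove that $\sigma_n=O\big((1+\|x_n\|)^{2/3}\big)$ for those $n$ with $\sigma_{n+1}\ge\sigma_n\ge1$.

For such $n$, inequality \eqref{eq:sigma} gives $\|h_n\|^2\le\varepsilon_n=O(\sigma_n)$. Hence each of
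\begin{gather*}
v_n-w_n=h_n+2r_{n+1},\qquad a_n'-x_n=h_n-2e_n-r_n,\\
v_n-(b_n'-a_n')=h_n-2e_n+r_n
\end{gather*}
has norm $O(\sigma_n^{1/2})$. Fix points $\alpha\in A$ and $\beta_j\in B_j$. By \eqref{eq:id1} and Fact~\ref{fact:proj}(b), $\langle v_n,b_n'-\beta_{i_n}\rangle\le0$. By \eqref{eq:normals}, $\langle w_n,\alpha-a_n'\rangle\le0$. Together these give
$$\langle v_n,b_n'-a_n'\rangle\le\langle v_n,\beta_{i_n}-\alpha\rangle+\langle v_n-w_n,\alpha-a_n'\rangle.$$
The left side is $\sigma_n^2+O(\sigma_n^{3/2})$, and the right side is $O(\sigma_n+\sigma_n^{1/2}\|x_n\|)$. Thus $\sigma_n^{3/2}=O(\sigma_n+\|x_n\|)$, which gives the claim.
\end{proof}

The pieces $B_j$ have different recession cones. The next lemma combines them into one function that cannot decrease at points which are far from the origin and comparatively close to both sets.

\begin{lemma}\label{lem:gauge}
There exist $\eta>0$ and $\phi:\H\to\R$ with $\phi\le2\|\cdot\|$ such that, for all $j$ and $z$, the condition
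\begin{equation}\label{eq:far}
 1+d_A(z)+d_{B_j}(z)\le\eta\|z\|
\end{equation}
implies $\phi(z)\ge\|z\|$, $\phi(T_{A,B_j}z)\ge\phi(z)$ and $\phi(T_{B_j,A}z)\ge\phi(z)$.
\end{lemma}
\begin{proof}
For nonempty $J\subseteq\{1,\dots,k\}$, put $K_J:=\bigcap_{j\in J}K_j$ and
$$\phi_J(z):=\max\{\langle u,z\rangle:u\in K_J,\ \|u\|\le1\}.$$
This function is continuous and positively homogeneous. For a unit vector $z$ we have $\phi_J(z)\le1$, with equality if and only if $z\in K_J$.

For each $\lambda>1$ there is $\lambda'\in\,]1,\lambda[$ such that, for all $J$, all $j$ and all unit vectors $z\in K_j$,
\begin{equation}\label{eq:weights}
 \lambda'\phi_J(z)\ge1\implies\lambda\,\phi_{J\cup\{j\}}(z)>\lambda'.
\end{equation}
Indeed, if this failed then letting $\lambda'\downarrow1$ and using compactness would give a unit vector $z\in K_{J\cup\{j\}}$ with $\lambda\,\phi_{J\cup\{j\}}(z)\le1$, which is impossible. Set $\lambda_k:=2$ and $\lambda_{l-1}:=\lambda_l'$ for $l=k,\dots,2$, and define
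$$\phi:=\max_J\lambda_{|J|}\phi_J.$$

Let $z\in K_j$ be a unit vector. Then $\phi(z)\ge\lambda_1>1$. Every $J$ attaining the maximum at $z$ contains $j$, since otherwise \eqref{eq:weights} shows that $J\cup\{j\}$ gives a larger value.

It follows that, for small $\eta$, condition \eqref{eq:far} implies that $\phi(z)\ge\|z\|$ and that every $J$ attaining the maximum at $z$ contains $j$. For if not, normalize a sequence of counterexamples with $\eta\downarrow0$. By Fact~\ref{fact:proj}(c), a subsequence tends to a unit vector of some $K_j$ that contradicts the previous paragraph.

Now let $z$ satisfy \eqref{eq:far}, let $J$ attain the maximum at $z$, and let $T$ be $T_{A,B_j}$ or $T_{B_j,A}$. Since $K_J\subseteq K_j$, Fact~\ref{fact:proj}(c) gives $\langle u,Tz\rangle\ge\langle u,z\rangle$ for all $u\in K_J$. Hence $\phi(Tz)\ge\lambda_{|J|}\phi_J(Tz)\ge\lambda_{|J|}\phi_J(z)=\phi(z)$.
\end{proof}

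\begin{lemma}\label{lem:noreturn}
If $(x_n)$ is unbounded, then $\|x_n\|\to+\infty$ and $K_j\ne\{0\}$ for some $j$.
\end{lemma}
\begin{proof}
By \eqref{eq:id1}, both $d_A(x_n)+d_{B_{i_n}}(x_n)$ and $d_A(y_n)+d_{B_{j_n}}(y_n)$ are at most $\sigma_n+3\rho_0$. By Lemma~\ref{lem:growth}, this is $o(\mu_n)$. So, for all large $n$, the point $x_n$ satisfies \eqref{eq:far} with $j=i_n$ whenever $\|x_n\|\ge\mu_n/2$. Likewise $y_n$ satisfies it with $j=j_n$ whenever $\|y_n\|\ge\mu_n/2$.

Call $n$ a \emph{record} if $\|x_n\|=\mu_n$. There are infinitely many records, and $\phi(x_n)\ge\mu_n$ at each large one. Suppose $n$ is large and $\phi(x_n)\ge\mu_n$. Then $\|x_n\|\ge\mu_n/2$, so $\phi(y_n)\ge\mu_n$. In turn $\|y_n\|\ge\mu_n/2$, so $\phi(x_{n+1})\ge\mu_n$. Either $\mu_{n+1}=\mu_n$ or $n+1$ is a record, and in both cases $\phi(x_{n+1})\ge\mu_{n+1}$. By induction, $\|x_n\|\ge\mu_n/2$ for all large $n$.

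Finally, by Fact~\ref{fact:proj}(c), any cluster point of $x_n/\|x_n\|$ lies in some $K_j$.
\end{proof}

A bounded sequence may switch between the pieces of $B$ for ever. We control this with a combinatorial lemma. Its proof is an induction on dimension, as is that of the perceptron boundedness theorem \cite{BL70}.

\begin{lemma}\label{lem:sphere}
Let $F\subseteq\H$ be finite and let $\Gamma$ be a sphere. Call $z_0,\dots,z_p\in\Gamma$ a \emph{path} if each step $f_l:=z_l-z_{l-1}$ lies in $F$. Then the displacements $z_p-z_0$ of all paths form a finite set.
\end{lemma}
\begin{proof}
We may assume that $F=-F$ and that $\Gamma$ is centred at the origin. Only finitely many subspaces $V$ are spanned by subsets of $F$. Let $D_V$ be the set of displacements of paths whose steps span $V$. We show that $D_V$ is finite by induction on $\dim V$. The case $V=\{0\}$ is clear.

Let $D$ be the union of the sets $D_{V'}$ with $\dim V'<\dim V$, which is finite by hypothesis. Take a path whose steps span $V$, and let $q$ be least such that $f_1,\dots,f_q$ span $V$. For $l\le q$ we have $z_{l-1}-z_0\in D$. Since $\|z_{l-1}+f_l\|=\|z_{l-1}\|$,
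$$\langle z_0,f_l\rangle=-\tfrac12\|f_l\|^2-\langle z_{l-1}-z_0,f_l\rangle.$$
The right side ranges over a finite set that does not depend on the path. The vectors $f_1,\dots,f_q$ contain a basis of $V$, and there are finitely many possible such bases. Hence $P_Vz_0$ lies in a finite set that does not depend on the path. Reversing the path shows the same for $P_Vz_p$. Since $z_p-z_0=P_Vz_p-P_Vz_0$, the set $D_V$ is finite.
\end{proof}

We can now prove the nonconvex counterpart of Theorem~\ref{th:BT}. The device of keeping only those pieces that recur near a cluster point comes from \cite[Th.~2]{BN14}. There the steps are assumed to vanish, so a single fixed point traps the sequence. Here they need not vanish, and Lemma~\ref{lem:sphere} supplies a finite trapping set.

\begin{theorem}[Nonconvex cyclic Douglas--Rachford dichotomy]\label{th:dich}
Let $A$ be closed and convex, and let $B$ be a finite union of closed convex sets $B_j$. For any sequences satisfying \eqref{eq:iter}, exactly one of the following holds.
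\begin{enumerate}[(i)]
\item $\|x_n\|\to+\infty$. In this case $A$ and some $B_j$ have a common nonzero recession direction.
\item The shadows $a_n$ converge to a point $a$. In this case $(x_n)$, $(y_n)$ and $(b_n)$ are bounded and have finitely many cluster points. For each cluster point $b$ of $(b_n)$, the pair $(a,b)$ is stationary, and it is a best approximation pair for $(A,B_j)$ whenever $b\in B_j$.
\end{enumerate}
If \textup{(ii)} holds and each cluster point of $(y_n)$ has a unique nearest point in $B$, then $(x_n)$ converges.
\end{theorem}
\begin{proof}
The alternatives exclude each other because $\|x_n-a_n\|\le\rho_0$. By Lemma~\ref{lem:noreturn}, we may assume that $(x_n)$ is bounded. Choose a cluster point $\bar x$ with $d_B(R_A\bar x)=\sigma$, and put $a:=P_A\bar x$. Let $\Omega$ be the set of cluster points $x$ of $(x_n)$ with
$$d_B(R_Ax)=\sigma\quad\text{and}\quad P_Ax=a.$$
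Then $\Omega$ lies on the sphere with centre $a$ and radius $\rho$.

Write $T_{ij}:=T_{B_j,A}T_{A,B_i}$. Say that $(i,j)$ \emph{recurs at} $x$ if, along some subsequence, $x_n\to x$ and $(i_n,j_n)=(i,j)$. Suppose that $(i,j)$ recurs at $x\in\Omega$. Along that subsequence, $b_n'$ and $b_n$ converge to points $b'\in B_i$ and $b\in B_j$, and Lemma~\ref{lem:limit} applies. Parts (b) and (c) give $b'=P_{B_i}\big(\frac{a+b'}2\big)$ and $b=P_{B_j}\big(\frac{a+b}2\big)$. By Fact~\ref{fact:proj}(b), this means that $b'=P_{B_i}a$ and $b=P_{B_j}a$. Part (a) then gives
\begin{equation}\label{eq:move}
 T_{ij}x=x+P_{B_i}a-P_{B_j}a\in\Omega.
\end{equation}

Let $S$ be the smallest set that contains $\bar x$, and contains $T_{ij}x$ whenever $x\in S$ and $(i,j)$ recurs at $x$. By \eqref{eq:move}, $S\subseteq\Omega$. By Lemma~\ref{lem:sphere}, applied to the finitely many vectors $P_{B_i}a-P_{B_j}a$, the set $S$ is finite.

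Consequently there are $\delta>0$ and $n_0$ such that $(i_n,j_n)$ recurs at $x$ whenever $x\in S$, $n\ge n_0$ and $\|x_n-x\|<\delta$. Suppose that $n\ge n_0$ and $d_S(x_n)<\delta$, and let $x\in P_Sx_n$. Then $T_{i_nj_n}x\in S$, so
$$d_S(x_{n+1})\le\|T_{i_nj_n}x_n-T_{i_nj_n}x\|\le\|x_n-x\|=d_S(x_n).$$
Since $\bar x\in S$ is a cluster point, it follows that $d_S(x_n)\to0$. Hence $a_n\to a$ and $\sigma_n\to\sigma$, and all cluster points of $(x_n)$ lie in $S$.

Every subsequence now has a further subsequence of the kind treated in the second paragraph. Thus the cluster points of $(b_n')$ and $(b_n)$ are among the points $P_{B_j}a$, and $y_n=x_n+b_n'-a_n$ has finitely many cluster points. For each cluster point $b$ of $(b_n)$, the pair $(a,b)$ is stationary by Lemma~\ref{lem:limit}(c). If $b\in B_j$, it is also stationary for the convex pair $(A,B_j)$, and so is a best approximation pair.

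Under the final hypothesis, Lemma~\ref{lem:limit}(b) gives $b'=b$ in the derivation of \eqref{eq:move}. Then $S=\{\bar x\}$ and $x_n\to\bar x$.
\end{proof}

\begin{corollary}[Combinatorial and sparse problems]\label{cor:apps}
The shadows converge from every starting point in each of the following cases.
\begin{enumerate}[(a)]
\item $B$ is a finite union of closed convex sets, and $A$ or $B$ is bounded.
\item $A=\{x:Mx=c\}$, $B$ is the set of vectors with at most $p\le m$ nonzero entries, and every $p$ columns of $M$ are linearly independent.
\end{enumerate}
If $A$ is affine and $B$ is finite, then the shadows are eventually constant.
\end{corollary}
\begin{proof}
In (a) and (b), every $K_j$ equals $\{0\}$. If $A$ is affine, then $b_n-a_{n+1}=w_n+r_{n+1}$ is orthogonal to $A-A$, so $a_{n+1}=P_Ab_n$. For finite $B$, the convergent sequence $(a_n)$ thus takes finitely many values.
\end{proof}

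\begin{remark}[Limits of the dichotomy]\label{rem:limits}
The iterates themselves need not converge. Take $A=\{0\}$ and $B=\{-1,3\}$ in $\R$, with $x_0=2$. Then $y_n=1$ for all $n$, and each $x_{n+1}$ is $2$ or $-2$ according to the choice of $b_n$.

The theorem can fail if neither set is convex. For $\{\pm1\}$ and $\{\pm\mathrm i\}$ in $\mathbb C$, alternating projections can visit the four points in turn.

It also fails for the three-set cyclic method of \cite{BT14}, even when two of the sets are lines. Take $\{\pm1\}$, $\R e^{\mathrm i\pi/3}$ and $\R e^{2\mathrm i\pi/3}$, and start at $1$. The method then coincides with cyclic projections, and each sweep changes the sign of the iterate. Several unions of convex sets can instead be handled in the product space, where Theorem~\ref{th:dich} applies. \qede
\end{remark}

\section{The Affine Case}

We now let $B$ be any nonempty closed set and take $A$ to be affine, with direction space $L:=A-A$. The decompositions in \eqref{eq:id2} are then orthogonal, so
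\begin{equation}\label{eq:affine}
 e_n=P_Ls_n,\qquad h_n=P_Lv_n.
\end{equation}
Let $\mathbb S^{m-1}$ be the unit sphere. The \emph{unit normal bundle} of $B$ is
$$\N(B):=\{(b,u)\in B\times\mathbb S^{m-1}:b\in P_B(b+tu)\text{ for some }t>0\}.$$
For $\N\subseteq\H\times\mathbb S^{m-1}$, we define the set of \emph{feet of common normals}
$$\Sigma(\N,A):=A\cap\{b+tu:(b,u)\in\N,\ u\perp L,\ t\in\R\}.$$
We will show that this set is countable for almost every problem in each of the following families. Here $0<\ell<m$ is fixed.
\begin{enumerate}
\item[(G1)] $B$ is fixed, and $A$ ranges over the affine subspaces of dimension $\ell$.
\item[(G2)] $B$ and a point $c\in\H$ are fixed, and $A$ ranges over the affine subspaces of dimension $\ell$ through $c$.
\item[(G3)] Nonempty closed sets $C_1,\dots,C_N\subseteq\R^q$ are fixed, $A$ is the diagonal of $\H=(\R^q)^N$, and $B=g_1C_1\times\dots\times g_NC_N$, where each $g_i$ ranges over the rigid motions of $\R^q$.
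\end{enumerate}
With $c\in B$, family (G2) describes the recovery of a signal $c$ from random linear measurements. We call a family \emph{semialgebraic} if its fixed sets are semialgebraic.

The first claim of the next lemma is known; see \cite{HLW04}. We include a short proof.

\begin{lemma}\label{lem:rect}
$\N(B)$ is countably $(m-1)$-rectifiable. If $B$ is semialgebraic, then the closure $\overline{\N(B)}$ is also countably $(m-1)$-rectifiable.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:proj}(a), $\N(B)$ is the union over rational $t>0$ of the sets $\N_t:=\{(b,u)\in\N(B):b\in P_B(b+2tu)\}$. Take $(b,u),(\tilde b,\tilde u)\in\N_t$, and put $z:=b+tu$ and $\tilde z:=\tilde b+t\tilde u$. Monotonicity of $P_B$ at $2z-b$ and $2\tilde z-\tilde b$ gives $\|b-\tilde b\|\le2\|z-\tilde z\|$. So $(b,u)$ is a Lipschitz function of $z$. Also $\|\tilde z-b\|\ge d_B(\tilde z)=t$, which gives
$$\langle u,z-\tilde z\rangle\le\|z-\tilde z\|^2/(2t).$$
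Split $\N_t$ into countably many pieces, on each of which $\|z-\tilde z\|\le t/2$ and $\|u-u_0\|\le1/4$ for some fixed unit vector $u_0$. On such a piece, $|\langle u_0,z-\tilde z\rangle|\le\|z-\tilde z\|/2$. Hence $z$ is a Lipschitz function of its projection onto $u_0^\perp$, and the first claim follows.

If $B$ is semialgebraic, then so is $\N(B)$, and its dimension is at most $m-1$ by the first claim. Its closure is semialgebraic of the same dimension, and so is a finite union of smooth manifolds of dimension at most $m-1$ \cite[Ch.~2]{BCR98}.
\end{proof}

\begin{lemma}\label{lem:count}
For almost every problem in each of \textup{(G1)--(G3)}, the set $\Sigma(\N(B),A)$ is countable. For a semialgebraic family, the same holds for $\Sigma(\overline{\N(B)},A)$.
\end{lemma}
\begin{proof}
We treat both claims together, writing $\N$ for the normal bundle or its closure. We apply Fact~\ref{fact:area}, where $Z$ is the parameter manifold and $\psi$ is the projection onto the first component of $X$.

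For (G1), let $Y:=\H\times\mathbb S^{m-1}$ and
$$X:=\{(A,a,u,t):a\in A,\ u\in L^\perp\cap\mathbb S^{m-1},\ t\in\R\},$$
with $\pi(A,a,u,t):=(a-tu,u)$. Then
$$\dim X-\dim Z=\ell+(m-\ell-1)+1=m=\dim Y-(m-1).$$
The map $\pi$ commutes with rigid motions, which act transitively on $Y$, so it is a submersion. Each point of $\Sigma(\N,A)$ is the second component of a point of $\pi^{-1}(\N)\cap\psi^{-1}(A)$, and the claim follows.

For (G2), take $c=0$ and use the same definitions with the restriction $a\ne0$. This discards at most one point of $\Sigma(\N,A)$, and the dimension count is unchanged. To see that $\pi$ is a submersion, note first that rotations move $u$ in every direction. With $u$ fixed, we can move $a-tu$ along $u$ by varying $t$, and along $a$ by scaling $a$. We can move it in every direction orthogonal to both by rotations that fix $u$.

For (G3), write $\N_i$ for $\N(C_i)$ or its closure. Let $(\alpha,\dots,\alpha)=b+tu$ be a point of $\Sigma(\N,A)$, and put $I:=\{i:u_i\ne0\}$. Then $\sum_{i\in I}u_i=0$, so $|I|\ge2$. Since projections onto a product are computed factor by factor,
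\begin{equation}\label{eq:prod}
 g_i^{-1}\cdot\big(\alpha-tu_i,\,u_i/\|u_i\|\big)\in\N_i\quad\text{for }i\in I,
\end{equation}
where a motion acts on directions through its linear part. Fix $I$, and let $Z$ be the manifold of motions $g=(g_i)_{i\in I}$. Let $X$ consist of all $(g,\alpha,u,t)$ in which $u=(u_i)_{i\in I}$ is a unit vector whose components are nonzero and sum to zero. Let $Y:=(\R^q\times\mathbb S^{q-1})^I$, and define $\pi$ by the left side of \eqref{eq:prod}. Varying $g$ alone shows that $\pi$ is a submersion. The set $\prod_{i\in I}\N_i$ is countably $(q-1)|I|$-rectifiable, and
$$\dim X-\dim Z=q|I|=\dim Y-(q-1)|I|.$$
So, for almost every $g$, only countably many $\alpha$ occur. There are finitely many sets $I$, which finishes the proof.
\end{proof}

The next lemma gives local linear convergence under transversality alone. For alternating projections, a result of this kind is due to Drusvyatskiy, Ioffe and Lewis \cite{DIL15}, who also proved that transversality is generic for semialgebraic sets.

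\begin{lemma}\label{lem:local}
Let $\bar a\in A\cap B$, and suppose there is no $u\perp L$ with $(\bar a,u)\in\overline{\N(B)}$. If some $x_n$ is sufficiently close to $\bar a$, then $(x_n)$ converges $R$-linearly to a point of $A\cap B$.
\end{lemma}
\begin{proof}
By compactness, there are $\delta>0$ and $\kappa\in\,]0,1[$ such that $\|P_Lu\|\ge\kappa$ whenever $(b,u)\in\N(B)$ and $\|b-\bar a\|\le\delta$. Put $\gamma:=\sqrt{1-\kappa^2}$ and
$$\Theta_n:=\|a_n-\bar a\|+\frac{\rho_n+\sigma_n}{1-\gamma}.$$
Each of $\|a_n-\bar a\|$, $\rho_n$ and $\sigma_n$ is at most $\|x_n-\bar a\|$, so we may suppose that $\Theta_n\le\delta$ for some $n$.

The points $b_n$ and $b_n'$ are within $\rho_n+\sigma_n$ of $a_n$, and hence within $\delta$ of $\bar a$. Since $b_n\in P_B(b_n+s_n)$ and $b_n'\in P_B(b_n'-v_n)$, equation \eqref{eq:affine} gives $\|e_n\|\ge\kappa\|s_n\|$ and $\|h_n\|\ge\kappa\sigma_n$. By Lemmas~\ref{lem:rho} and \ref{lem:sigma},
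$$\rho_{n+1}\le\gamma\rho_n,\qquad\sigma_{n+1}\le\gamma\sigma_n.$$
Also $\|a_{n+1}-a_n\|=\|h_n-e_n\|\le\rho_n+\sigma_n$, so $\Theta_{n+1}\le\Theta_n$. By induction these estimates hold at all later times, and the result follows.
\end{proof}

\begin{theorem}[Generic global convergence]\label{th:generic}
For almost every problem in each of \textup{(G1)--(G3)}, every sequence generated by \eqref{eq:iter} satisfies at least one of the following.
\begin{enumerate}[(i)]
\item $\|x_n\|\to+\infty$.
\item The shadows converge to a point $a$, and $(a,b)$ is stationary for every cluster point $b$ of the bounded sequence $(b_n)$.
\item $d_A(x_n)\to0$ and $d_B(x_n)\to0$. In particular, every cluster point of $(x_n)$ solves \eqref{eq:fp}.
\end{enumerate}
For almost every problem in a semialgebraic family, every such sequence satisfies exactly one of \textup{(i)} and \textup{(ii)}. Alternative \textup{(i)} cannot occur if $B$ is bounded or, in \textup{(G3)}, if some $C_i$ is bounded.
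\end{theorem}
\begin{proof}
Take a problem for which the conclusion of Lemma~\ref{lem:count} holds, and suppose that (i) and (ii) both fail. By Theorem~\ref{th:stat}, $(a_n)$ then has a cluster point $\bar a$ but does not converge. Since $a_{n+1}-a_n\to0$, every sufficiently small sphere about $\bar a$ contains a cluster point of $(a_n)$. So there are uncountably many cluster points.

Choose a cluster point $a\notin\Sigma(\N(B),A)$, and pass to a subsequence along which $(a_n,b_n,s_n)\to(a,b,s)$. The pair $(a,b)$ is stationary. If $b\ne a$, then $(a-b)/\|a-b\|$ is a unit normal to $B$ at $b$ and is orthogonal to $L$, contrary to the choice of $a$. Hence $b=a$.

Next, $a\in P_B(a+s)$, and $P_Ls=0$ by \eqref{eq:affine} and Lemma~\ref{lem:rho}. The choice of $a$ therefore forces $s=0$. Thus $\rho=\|s\|=0$ and $\sigma=\|b+s-a\|=0$. As $(\rho_n)$ and $(\sigma_n)$ are monotone, both tend to zero. Since $d_B(x_n)\le\sigma_n+2\rho_n$, we obtain (iii).

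For a semialgebraic family, we may also choose $a\notin\Sigma(\overline{\N(B)},A)$. Then $a\in A\cap B$ is a cluster point of $(x_n)$ that satisfies the hypothesis of Lemma~\ref{lem:local}. Hence $(x_n)$ converges, a contradiction.

The last claim holds because $(x_n-a_n)$ and $(b_n-a_n)$ are bounded.
\end{proof}

In view of \cite{ABS13,LP16}, one might expect bounded shadow sequences to converge for every semialgebraic problem. This is false.

\begin{theorem}[A semialgebraic counterexample]\label{th:counter}
There are a plane $A\subseteq\R^5$, a compact semialgebraic surface with boundary $B\subseteq\R^5$, and a point $x_0$, for which every projection in \eqref{eq:iter} is unique and the cluster points of $(a_n)$ form a circle.
\end{theorem}
\begin{proof}
Identify $\R^5$ with $\mathbb C\times\mathbb C\times\R$, and let $A:=\mathbb C\times\{0\}\times\{0\}$. For $\omega\in[0,1]$, put
$$g(\omega):=2\omega^2+\tfrac43\omega^3,\qquad\vartheta(\omega):=2\arcsin\big(\tfrac12\sqrt{g(\omega)}\big).$$
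Define
$$B:=\big\{(\eta,\ \xi-\eta,\ -1-\omega^2):|\xi|=1,\ \omega\in[0,1],\ \eta=\xi e^{\mathrm i\vartheta(\omega)}\big\}.$$
This is a compact annulus. It is semialgebraic, since the last condition says that $|\eta|=1$, $|\xi-\eta|^2=g(\omega)$ and $\operatorname{Im}(\eta\bar\xi)\ge0$. For complex numbers $\xi,\eta,\zeta$ of modulus one, expanding the squares gives
\begin{align}
 |\eta-\zeta|^2+|\xi-\eta+\zeta|^2&=1+|2\eta-\xi-\zeta|^2-|\xi-\eta|^2,\label{eq:c1}\\
 |\eta-\zeta|^2+|\xi-\eta-\zeta|^2&=1+|\xi-\zeta|^2+|\xi-\eta|^2.\label{eq:c2}
\end{align}

Suppose $x_n=(\zeta,\zeta,-t)$ with $|\zeta|=1$ and $1<t\le3$. Then $a_n=(\zeta,0,0)$ and $R_Ax_n=(\zeta,-\zeta,t)$. By \eqref{eq:c1}, the squared distance from $R_Ax_n$ to a point of $B$ is
\begin{multline*}
1+|2\eta-\xi-\zeta|^2-g(\omega)+(t+1+\omega^2)^2\\
\ge1+(t+1)^2+|2\eta-\xi-\zeta|^2+\tfrac23\omega^2,
\end{multline*}
where we used $g(\omega)\le\frac{10}3\omega^2$ and $t>1$. The unique minimizer has $\omega=0$ and $\xi=\eta=\zeta$. Hence $b_n'=(\zeta,0,-1)$ and $y_n=(\zeta,\zeta,-t-1)$.

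By \eqref{eq:c2}, the squared distance from $y_n$ to a point of $B$ is
$$1+|\xi-\zeta|^2+g(\omega)+(t-\omega^2)^2.$$
Its derivative in $\omega$ is $4\omega(1+\omega+\omega^2-t)$. So the unique minimizer has $\xi=\zeta$, with $\omega\in\,]0,1]$ the root of $1+\omega+\omega^2=t$. Writing $\eta=\zeta e^{\mathrm i\vartheta(\omega)}$, we obtain
$$b_n=(\eta,\zeta-\eta,-1-\omega^2),\qquad a_n'=(2\eta-\zeta,0,0),$$
and therefore
$$x_{n+1}=(\eta,\eta,-t+\omega^2)=(\eta,\eta,-1-\omega).$$
This point has the same form as $x_n$.

Start at $x_0:=(1,1,-3)$. By induction, $a_n=(\zeta_n,0,0)$, where
$$\zeta_{n+1}=\zeta_ne^{\mathrm i\vartheta(\omega_n)},\qquad\omega_0=1,\qquad\omega_{n+1}+\omega_{n+1}^2=\omega_n.$$
Since $1/\omega_{n+1}-1/\omega_n=1/(1+\omega_{n+1})\in[\frac12,1]$, we have $\frac1{n+1}\le\omega_n\le\frac2{n+2}$. Thus $\vartheta(\omega_n)\to0$. On the other hand $\vartheta(\omega)\ge\sqrt2\,\omega$, so $\sum_n\vartheta(\omega_n)=\infty$. Every point of the unit circle is therefore a cluster point of $(\zeta_n)$.
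\end{proof}

\begin{remark}[Comparison with alternating projections]
For the sets of Theorem~\ref{th:counter}, every nearest point of $B$ to a point of $A$ has $\omega=0$. Alternating projections therefore reach a best approximation pair in one sweep. The drift is caused by the reflections, and the steps of the shadows are square-summable but not summable. In particular, the finite length property of semialgebraic descent methods \cite{ABS13} does not pass to the shadows at the critical step length of Remark~\ref{rem:cimmino}. \qede
\end{remark}

\section{Final Remarks}

Alternating the order of the two reflections makes $d_A(x_n)$ nonincreasing, and when $A$ is affine it does the same for $d_B(R_Ax_n)$. Neither fact uses any property of $B$ beyond closedness. For general convex $A$, the second holds up to an error term, which is enough to extend the Borwein--Tam dichotomy, in terms of the shadows, to finite unions of convex sets.

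These results concern convergence and stationarity. They do not say that the method solves a consistent nonconvex problem, and by Remark~\ref{rem:exact} it can stop at any stationary pair when $A$ is affine. The classical method has no fixed points except those that yield solutions, but it can cycle. The cyclic method gives up the first property and, for its shadows, removes the second.

Three questions remain open.
\begin{enumerate}
\item Does Theorem~\ref{th:stat}(b) hold for every closed convex set $A$?
\item If $A$ is affine and $B$ is compact and semialgebraic, do the shadows converge from almost every starting point?
\item Does Theorem~\ref{th:dich} have an analogue in infinite-dimensional Hilbert space, with weak convergence of the shadows?
\end{enumerate}

\end{document}
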